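\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,xspace}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\E{\mathbb E}\def\Pr{\mathbb P}
\def\F{\mathcal F}\def\Rec{\mathcal R}\def\Bad{\mathcal B}\def\1{\mathbf 1}
\def\mads{\textsc{Mads}\xspace}
\def\mpmads{\textsc{MpMads}\xspace}
\def\dpmads{\textsc{DpMads}\xspace}

\title{When do p-values suffice to steer\\ the precision of a noisy blackbox?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
The \mpmads algorithm of Alarie, Audet, Bouchet and Le~Digabel minimises a noisy blackbox without prescribing any relation between the precision and the frame size. It raises the precision only when a p-value is inconclusive, and it computes this p-value from the lowest cached estimate, which is biased by selection. This work determines when such a control succeeds. The answer is given by the sign of an explicit constant $\Lambda$, which depends on the two p-value thresholds, the poll size $m$ and the factor $\gamma$ applied to the standard deviation. If $\Lambda>0$, the optimality conditions of deterministic \mads hold almost surely. If $\Lambda<0$, then on every locally Lipschitz objective the algorithm remains arbitrarily close to its starting point with positive probability. The default thresholds are safe for every $\gamma$, and all thresholds are safe if and only if $\gamma^m\le1/2$. The reason is that minimising over the whole cache cancels the selection bias: lucky estimates accumulate faster than they are revisited, so the poll centre is usually so old that its re-evaluation is nearly a fresh sample. Without the whole cache, or with dynamic precision and no search step, the default thresholds can fail.

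\medskip
\noindent\textbf{Keywords:} blackbox optimization, direct search, adaptive precision, selection bias, non-convergence.

%===================================%
\section{Introduction}
%===================================%

This work concerns the problem
\begin{equation*}
\min_{x\in\R^n} f(x)
\end{equation*}
when $f$ is only available through an \textit{adaptive precision blackbox}. The user supplies a point $x$ and a standard deviation $\sigma$, and receives $f(x)+\sigma\xi$, where $\xi$ is an independent standard normal variable. A direct-search method then manages two scales, the frame size $\delta$ and the standard deviation $\sigma$. If $\delta$ shrinks faster than $\sigma$, the polls compare nothing but noise and the method may come to rest far from any solution. The literature handles the noise in three ways.

One way is to prescribe the accuracy as a function of $\delta$. \textsc{StoMads}~\cite{StoMADS} asks for errors of order $\delta^2$. Rinaldi, Vicente and Zeffiro~\cite{RVZ} lower the exponent to any $q>1$, and Palmieri, Rinaldi and Shashaani~\cite{PRS} incorporate extrapolation steps. Ding, Rinaldi and Vicente~\cite{DRV} use sequential tests whose accuracy parameter is a multiple of $\delta^2$. These analyses rely on a sufficient decrease condition and on estimates which are accurate conditionally on the past. The latter is normally obtained by drawing new samples; for instance, the stored values are resampled in the analysis of~\cite{DTV}.

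Another way is to retain old estimates and dominate their bias. An estimate selected for being the lowest tends to be too low~\cite{SW}. Arnold and Beyer~\cite{AB} show that this effect depresses the success rate of an evolution strategy, which is the quantity used to control its step size. Zhou and Spall~\cite{ZS} prove the convergence of a blind random search with retained estimates, by means of an acceptance margin of order $\sqrt{\ln k}$ standard deviations at iteration $k$. Their precision schedule is fixed in advance and there is no frame size.

The third way is that of Alarie, Audet, Bouchet and Le~Digabel~\cite{AABL}. Their extensions of \mads~\cite{MADS} retain all the estimates and let a p-value with fixed thresholds decide whether $\delta$ or $\sigma$ is modified. In \mpmads the precision only increases, while in \dpmads it may also decrease. Theorem~3.9 of~\cite{AABL} asserts almost-sure stationarity for all admissible parameters, and the two strategies are described there as theoretically equivalent.\footnote{Statements and numbering refer to the arXiv version of November 2019. No claim is made about the journal version.} However, the proof treats cached estimates as independent and unbiased although the incumbent is selected through them, and it does not compare $\delta$ with $\sigma$.

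The present work asks for which parameters the p-values keep the two scales in balance by themselves. Apart from a boundary case, and under a convention on points polled twice, the answer for \mpmads is the sign of the constant $\Lambda$ in~\eqref{eq:Lambda}. The positive half appears to be the first complete convergence proof for a direct search which reuses selected estimates at a fixed confidence level and imposes no link between accuracy and frame size. The negative half shows that~\cite[Theorem~3.9]{AABL} does not hold in its stated generality.

The closest threshold result concerns noiseless direct search with random directions, with convergence proved by Gratton, Royer, Vicente and Zhang~\cite{GRVZ} and non-convergence by Huang and Zhang~\cite{HZ}. The comparison of a logarithmic step size with a random walk comes from this line of work, and the use of an initial run of failures comes from~\cite{HZ}. There, the probability of a good iteration is bounded conditionally on the past. No such bound holds here, and the main task is to show that a random walk emerges nonetheless.

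Section~\ref{sec:algo} states the algorithm and defines $\Lambda$. Section~\ref{sec:conv} proves that the cache cancels its own bias (Theorem~\ref{th:fresh}) and deduces convergence when $\Lambda>0$ (Theorem~\ref{th:main}). Section~\ref{sec:non} proves failure when $\Lambda<0$, and for two variants of the algorithm. Section~\ref{sec:disc} discusses the consequences.

%===================================%
\section{Monotonic precision control and its drift}\label{sec:algo}
%===================================%

This section fixes the algorithm and the notations, then introduces the constant which governs convergence.

\subsection{The \mpmads algorithm}\label{sec:conventions}

Algorithm~\ref{algo} is \mpmads with the default ingredients of~\cite{AABL}: no search step, unit increments of the precision index, and the precision function with $\sigma_{min}=0$ and $r_0=0$. Each increment then multiplies the standard deviation by $\gamma=10^{-\theta}\in(0,1)$, where $\theta$ is the decrease rate of~\cite{AABL}. The thresholds satisfy $0<\beta_\ell<1/2<\beta_u<1$. Each poll has $m\ge3$ candidates, as does any positive basis when $n\ge2$. They may be chosen by any rule based on past observations and on a random seed independent of the noise. The standard normal distribution function is denoted by $\Phi$, and distances are measured in the norm $\|\cdot\|_\infty$.

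\begin{algorithm}[ht]
\caption{\mpmads}\label{algo}
\begin{algorithmic}[1]
\State Set $\delta_0=1$ and $\sigma_0>0$. The cache has one entry, $x_0$, not yet evaluated.
\For{$k=0,1,2,\dots$}
\State Let the \textit{centre} $x_k$ be the cache entry with the lowest estimate, denoted by $M_k$.
\State Choose $y_{k,1},\dots,y_{k,m}\in x_k+\min(\delta_k,\delta_k^2)\Z^n$ with $0<\|y_{k,i}-x_k\|_\infty\le\delta_k$.
\State Open an entry for each $y_{k,i}$, with one observation of standard deviation $\sigma_k$.
\State If needed, observe $x_k$ once more, so that its maximum likelihood estimate has standard deviation $\sigma_k$.
\State $\Delta_k\gets(\text{estimate of }x_k-\text{lowest estimate of the }y_{k,i})/\sigma_k$ and $p_k\gets\Phi(\Delta_k/\sqrt2)$.
\State $(\delta_{k+1},\sigma_{k+1})\gets\begin{cases}(2\delta_k,\sigma_k)&\text{if }p_k>\beta_u\quad(\textit{expansion}),\\(\delta_k/2,\sigma_k)&\text{if }p_k<\beta_\ell\quad(\textit{contraction}),\\(\delta_k,\gamma\sigma_k)&\text{otherwise}\quad(\textit{inconclusive iteration}).\end{cases}$
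\EndFor
\end{algorithmic}
\end{algorithm}

Three conventions are made.
\begin{itemize}
\item The centre minimises the estimates over the whole cache, as in the text of~\cite{AABL}. The pseudo-code there mentions only the poll set. Section~\ref{sec:local} studies a centre chosen locally.
\item Estimates are brought exactly to the standard deviation $\sigma_k$. An upper limit on the standard deviations offered by the blackbox is no obstacle, since noise can be added.
\item Every candidate opens a new entry, even when the same point was evaluated earlier, whereas~\cite{AABL} would merge the observations. The two versions coincide as long as the candidates are new points. Convergence is proved under this convention. The counterexamples do not depend on it, as explained in Section~\ref{sec:literal}.
\end{itemize}

\subsection{Notations}

Each creation or update of an estimate produces a \textit{record} $e$, which has a value $v(e)$, a standard deviation $\sigma(e)$ and a \textit{normalised error} $z(e)=(v(e)-f(x))/\sigma(e)$, where $x$ is the point concerned. The set $\Rec_N$ contains all the records produced by the iterations $k<N$, including those which have been superseded. Thus $\#\Rec_N\le(m+1)N$.

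Let $e$ be the record of the centre at the start of iteration $k$. Set $\zeta_k=z(e)$ and $\lambda_k=\sigma_k/\sigma(e)\in\{1,\gamma,\gamma^2,\dots\}$, with $\zeta_0=\lambda_0=0$. The noise is generated by independent standard normal variables $\xi_{k,i}$, for $k\ge0$ and $0\le i\le m$. The candidate $y_{k,i}$ has normalised error $\xi_{k,i}$. The maximum likelihood estimate weights the observations by their inverse variances, so the normalised error of the centre after its update is
\begin{equation}\label{eq:z}
z_k=\lambda_k\zeta_k+\sqrt{1-\lambda_k^2}\,\xi_{k,0}.
\end{equation}
The true gains, in units of the noise, are
\[
g_{k,i}=\frac{f(x_k)-f(y_{k,i})}{\sigma_k},\qquad g_k=\max_i g_{k,i},\qquad h_k=\max_i|g_{k,i}|,
\]
and therefore
\begin{equation}\label{eq:Delta}
\Delta_k=\max_{1\le i\le m}(z_k-\xi_{k,i}+g_{k,i}).
\end{equation}
With $a=\sqrt2\,\Phi^{-1}(\beta_u)>0$ and $b=-\sqrt2\,\Phi^{-1}(\beta_\ell)>0$, an expansion means $\Delta_k>a$ and a contraction means $\Delta_k<-b$.

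Let $\F_k$ be generated by the seed and the $\xi_{t,i}$ with $t<k$. The centre, the candidates, $\zeta_k$, $\lambda_k$ and the gains are $\F_k$-measurable. The letters $c$ and $C$ denote positive constants which depend only on $(m,a,b,\gamma)$ and may change from line to line.

\subsection{The drift}

The quantity of interest is the ratio $u_k=\delta_k/\sigma_k$. It satisfies $\ln u_{k+1}=\ln u_k+\psi(\Delta_k)$, where $\psi$ equals $-\ln2$ on $(-\infty,-b)$, $\ln(1/\gamma)$ on $[-b,a]$ and $\ln 2$ on $(a,+\infty)$. If the gains were zero and the centre were sampled afresh, $\Delta_k$ would be
\[
D_k=\max_{1\le i\le m}(\xi_{k,0}-\xi_{k,i}).
\]
The $D_k$ are independent and identically distributed, with a density bounded by $1/\sqrt{2\pi}$. For a standard normal $\xi$, let
\[
\pi_+=\Pr(D_k>a)=1-\E\big[\Phi(a-\xi)^m\big],\qquad \pi_-=\Pr(D_k<-b)=\E\big[\Phi(-b-\xi)^m\big].
\]
The \textit{drift} is
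\begin{equation}\label{eq:Lambda}
\Lambda=\E\,\psi(D_k)=(\pi_+-\pi_-)\ln2+(1-\pi_+-\pi_-)\ln(1/\gamma).
\end{equation}

\begin{lemma}[Sign of the drift]\label{lem:sign}
If $\beta_\ell+\beta_u\le1$ or $\gamma^m\le1/2$, then $\Lambda>0$. If $\gamma^m>1/2$, then $\Lambda<0$ whenever $(\beta_\ell,\beta_u)$ is close enough to $(1/2,1)$.
\end{lemma}

\begin{proof}
Since $D_k\ge\xi_{k,0}-\xi_{k,1}$, one has $\pi_+\ge1-\beta_u$ and $\pi_-\le\beta_\ell$. This settles the case $\beta_\ell+\beta_u\le1$. By symmetry, $\pi_-<\Pr(D_k<0)=1/(m+1)$. If $\gamma^m\le1/2$, it follows that $\Lambda\ge\big((1-\pi_-)/m-\pi_-\big)\ln2>0$. Finally, $\Lambda$ tends to $(m\ln(1/\gamma)-\ln2)/(m+1)$ as $(\beta_\ell,\beta_u)\to(1/2,1)$.
\end{proof}

Both default pairs of~\cite{AABL}, $(0.03\%,99.7\%)$ and $(15\%,85\%)$, have a positive drift. For an example of negative drift, take $m=4$, $(\beta_\ell,\beta_u)=(45\%,99.7\%)$ and $\theta=0.03$. Then $\pi_+\le m(1-\beta_u)=0.012$ and $\pi_-\ge1/5-b/\sqrt{2\pi}>0.129$, so $\Lambda<-0.117\ln2+0.03\ln10<0$.

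%===================================%
\section{Convergence analysis}\label{sec:conv}
%===================================%

The definition of $\Lambda$ ignores the term $\lambda_k\zeta_k$ in~\eqref{eq:z}, which carries the selection bias. The main idea is that this term is usually negligible when the gains are. Each poll then produces on average $m/2>1$ estimates which are too low. As the noise decreases, each of them ends up below the recent estimates, and it can only be corrected by becoming the centre. One centre is processed per iteration, so a backlog builds up and $\lambda_k$ is small.

Two standard facts are used. First, the vectors $(\xi_{k,i})_i$ read along strictly increasing stopping times remain independent and standard normal. If only finitely many of these times exist, the sequence is completed by independent copies. The second fact is the following.
\begin{quote}
(L) Let $A_k\in\F_k$, and let $E_k$ be events determined by $(\xi_{t,i})_{t\ge k}$ with $\inf_k\Pr(E_k)>0$. Almost surely, if $A_k$ occurs infinitely often, then so does $A_k\cap E_k$.
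\end{quote}
It follows from L\'evy's zero--one law applied to each event $\bigcup_{k\ge j}(A_k\cap E_k)$.

\subsection{Technical lemmas}\label{sec:tech}

No assumption on $f$ is made in this subsection. The results even remain valid if the true values of the candidates of iteration $k$ are replaced by arbitrary $\F_k$-measurable numbers, which then stay attached to their entries.

For $K\ge1$ and a suitable $C$,
\begin{equation}\label{eq:q}
|\zeta_k|\le K\text{ and }h_k\le K\quad\Longrightarrow\quad\Pr(k\text{ is inconclusive}\mid\F_k)\ge q_K:=e^{-CK^2}.
\end{equation}
Indeed, given $\xi_{k,0}\in[-1,1]$, it suffices by~\eqref{eq:Delta} that each $\xi_{k,i}$ falls in a prescribed interval of length $a+b$ contained in $[-CK,CK]$.

A very lucky estimate can cause a long run of contractions. The first lemma bounds the total length of these runs.

\begin{lemma}[Large normalised errors are rare]\label{lem:rare}
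Almost surely, there is a finite $\Gamma$ such that $|z(e)|\le\Gamma\ln(k+2)$ for all $k$ and all $e\in\Rec_{k+1}$. Moreover, for all $K,N\ge1$,
\begin{equation}\label{eq:rare}
\E\,\#\{k<N:\ |\zeta_k|>K,\ g_k\ge-b/2\}\le Ce^{-cK}N.
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha=b/4$, fix $\alpha'\in(\alpha,\alpha/\gamma)$, and set $w(z)=\exp(z^2/2-\alpha|z|)$. Let $0\le\lambda\le\gamma$ and $s=\sqrt{1-\lambda^2}$. The identity $y^2-(y-\lambda z)^2/s^2=z^2-(z-\lambda y)^2/s^2$ gives
\[
\E\,w(\lambda z+s\xi)=\frac{e^{z^2/2}}{s\sqrt{2\pi}}\int_\R\exp\Big(-\alpha|y|-\frac{(z-\lambda y)^2}{2s^2}\Big)dy .
\]
Since $(z-\lambda y)^2/(2s^2)\ge\alpha'(|z|-\gamma|y|)-\alpha'^2/2$, this is at most $Ce^{z^2/2-\alpha'|z|}\le w(z)/2+C$. The case $\lambda=0$ covers new entries. Let $\Sigma_N=\sum_{e\in\Rec_N}w(z(e))$, whose mean is finite by induction. Each record is updated at most once, so $\E\Sigma_N\le\E\Sigma_N/2+CN$, that is, $\E\Sigma_N\le CN$. By Markov's inequality and the Borel--Cantelli lemma, $\Sigma_N\le N^3$ for all large $N$. This gives $\Gamma$.

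A record is selected in at most one iteration with $\lambda_k<1$, because it is then superseded. It is also selected in at most one iteration which has $\lambda_k=1$ and is not a contraction. Indeed, such an iteration either lowers $\sigma_k$, or produces a lower estimate which cannot change until $\sigma_k$ is lowered. When $\lambda_k=1$ and $g_k\ge-b/2$, the conditional probability of not contracting is at least $\Phi(\zeta_k+b/2)$. Weighting each non-contraction by the inverse of this number bounds the left side of~\eqref{eq:rare} by
\[
\E\sum_{e\in\Rec_N}\1_{\{|z(e)|>K\}}\Big(1+\frac1{\Phi(z(e)+b/2)}\Big).
\]
The bound $\Phi(-t)\ge ce^{-t^2/2}/(1+t)$ for $t\ge0$ yields $1+1/\Phi(z+b/2)\le Ce^{-b|z|/8}w(z)$ for all $z$. Then~\eqref{eq:rare} follows from $\E\Sigma_N\le CN$.
\end{proof}

The next lemma controls two features of the cache. The first is a Riesz energy, which is large when many estimates lie within a few $\sigma_k$ of each other. The second bounds the bias that any record can pass on through~\eqref{eq:z}. With a sum over unordered pairs of distinct records, set
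\[
V_k=\Bigg(\sum_{\{e,e'\}\subset\Rec_k}\Big(\frac{\sigma_k}{|v(e)-v(e')|}\Big)^{1/2}\Bigg)^{1/2},\qquad W_k=\max_{e\in\Rec_k}\frac{\sigma_k}{\sigma(e)}|z(e)|,\qquad V_0=W_0=0.
\]

\begin{lemma}[The cache is sparse at the scale of the current noise]\label{lem:sparse}
For all $N$,
\[
\E\sum_{k<N}(V_k+W_k)\1_{\{k\text{ is inconclusive}\}}\le CN.
\]
\end{lemma}

\begin{proof}
Insert the records of iteration $k$ one at a time, with $\sigma_k$ held fixed. Let $V$ and $V'$ be the values of the first quantity before and after one insertion. Conditionally on what precedes it, the inserted value is normal with some mean $\mu$ and a standard deviation $s\sigma_k$, where $\sqrt{1-\gamma^2}\le s\le1$. For such $s$, one has $\E|s\xi-t|^{-1/2}\le C(1+|t|)^{-1/2}$ for all $t$. Hence the conditional mean of $V'^2$ is at most $V^2+CS$, where
\[
S=\sum_e\omega(e),\qquad\omega(e)=\big(1+|v(e)-\mu|/\sigma_k\big)^{-1/2},
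\]
and $e$ ranges over the records already inserted. The triangle inequality gives $\omega(e)\omega(e')\le(\sigma_k/|v(e)-v(e')|)^{1/2}$. Thus $S^2\le S+2V^2$ and $S\le1+\sqrt2\,V$. By Jensen's inequality, the conditional mean of $V'$ is at most $V+C$.

By~\eqref{eq:z}, the insertions raise the second quantity by at most $\sum_{i=0}^m|\xi_{k,i}|$. They decrease neither quantity. If the iteration is inconclusive, the two quantities are then multiplied by $\gamma^{1/4}$ and $\gamma$ respectively. So $Y_k=V_k+W_k$ satisfies
\[
\E Y_{k+1}\le\E Y_k+C-(1-\gamma^{1/4})\,\E\big[Y_k\1_{\{k\text{ is inconclusive}\}}\big],
\]
and summing over $k$ proves the lemma.
\end{proof}

Fix $K\ge3$ and let $B=Ke^K$. Iteration $k$ is called \textit{regular} if $|\zeta_k|\le K$ and $h_k\le1$. It is called \textit{young} if in addition $\lambda_k\ge e^{-K}$. At a young iteration,
\begin{equation}\label{eq:young}
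|M_k-f(x_k)|=\sigma_k|\zeta_k|/\lambda_k\le B\sigma_k.
\end{equation}
Given an entry $x$ present at the start of iteration $t$, its \textit{family} consists of $x$ and, recursively, of the candidates of all iterations $k\ge t$ centred in the family. The backlog argument takes the following form.

\begin{lemma}[A family has few young iterations]\label{lem:family}
Let $T\ge1$ be an integer and $0<\eta\le\gamma^T/(10T)$. Let $\tau$ be the first $k\ge t$ such that $h_k>\eta$ or $k=t+T$. Conditionally on $\F_t$, the mean number of young iterations of $[t,\tau)$ centred in the family of $x$ is at most $e^{CK^2}$, where $C$ does not depend on $T$.
\end{lemma}

\begin{proof}
For $k\in[t,\tau)$, every member $y$ of the family present at the end of iteration $k$ satisfies
\begin{equation}\label{eq:flat}
|f(y)-f(x)|\le T\eta\sigma_t\le\sigma_k/10.
\end{equation}
Let $s_1<s_2<\cdots$ be the regular iterations of $[t,\tau)$ centred in the family. These are stopping times. Call the $i$-th candidate of iteration $s_l$ \textit{lucky} if $-3\le\xi_{s_l,i}\le-1/5$, which has probability greater than $0.41$. By~\eqref{eq:flat}, its first estimate is then at most $f(x)-\sigma_{s_l}/10$. Let $J\le CK$ be the least integer with $\gamma^{-J}>10(B+1)$.

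Suppose that $s_j$ exists and is young, and let $j'=\lfloor0.9j\rfloor$. Let $I$ be the number of inconclusive iterations among the $s_l$ with $j'<l<j$.

Assume first that $I\ge J$. Then $\sigma_{s_l}\ge\gamma^{-J}\sigma_{s_j}$ for $l\le j'$. So each lucky candidate of $s_1,\dots,s_{j'}$ had a first estimate below $f(x)-(B+1)\sigma_{s_j}$, which is at most $M_{s_j}$ by~\eqref{eq:young} and~\eqref{eq:flat}. This estimate has therefore been superseded, and the candidate has been a centre before $s_j$. The first iteration centred at it is regular, because $K\ge3$. Consequently, at most $j-1$ of these candidates are lucky. Their number is binomial with mean at least $3\times0.41\,j'\ge1.1j-2$. By Hoeffding's inequality, this case has probability at most $Ce^{-cj}$.

Assume next that $I<J$. There are at least $j/10-1$ indices $l$ with $j'<l<j$, and successive conditioning with~\eqref{eq:q} gives $\E[2^{-I}\1_{\{s_j\text{ exists}\}}\mid\F_t]\le(1-q_K/2)^{j/10-1}$. So this case has probability at most $2^J(1-q_K/2)^{j/10-1}$.

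Summing both bounds over $j$ gives $C+C2^J/q_K\le e^{CK^2}$.
\end{proof}

Call iteration $k$ \textit{discordant} if $\Delta_k$ and $D_k$ lie in different intervals among $(-\infty,-b)$, $[-b,a]$ and $(a,+\infty)$. Both halves of the threshold rest on the next result.

\begin{theorem}[Where the noise dominates, the centre behaves as a fresh sample]\label{th:fresh}
For each $K\ge3$ there are a positive integer $T\le e^{CK^2}$ and a number $\eta\ge e^{-CT}$, depending only on $(K,m,a,b,\gamma)$, with the following property. For each $N$ there is a random variable $Z_{K,N}\ge0$ such that $\E Z_{K,N}\le Ce^{-cK}N$ and, for every interval of integers $\mathcal I\subset[0,N)$,
\begin{equation}\label{eq:fresh}
\#\{k\in\mathcal I:\ k\text{ is discordant}\}\le Z_{K,N}+T\big(2+\#\{k\in\mathcal I:\ h_k>\eta\}\big).
\end{equation}
\end{theorem}

\begin{proof}
The integer $T\ge e^K$ is chosen at the end, and $\eta=\min(\gamma^T/(10T),b/2)$. Cut the iterations into consecutive blocks of length $T$, and call a block \textit{flat} if $h_k\le\eta$ throughout. Let $Z_{K,N}$ count the discordant iterations of the flat blocks contained in $[0,N)$. Then~\eqref{eq:fresh} holds. The iterations counted by $Z_{K,N}$ are of four kinds.

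\textit{Non-regular iterations.} Their mean number is at most $Ce^{-cK}N$ by~\eqref{eq:rare}.

\textit{Regular iterations which are not young.} By~\eqref{eq:z} and~\eqref{eq:Delta}, they satisfy
\[
|\Delta_k-D_k|\le\eta+Ke^{-K}+e^{-2K}|\xi_{k,0}|.
\]
Discordance then requires that $|\xi_{k,0}|>K$ or that $D_k$ lies within $3Ke^{-K}$ of $a$ or $-b$. This has probability at most $Ce^{-cK}$.

\textit{Young iterations with $V_k>Q:=e^K/q_K$.} By~\eqref{eq:q} and Lemma~\ref{lem:sparse}, their mean number is at most $CN/(Qq_K)=Ce^{-K}N$.

\textit{Other young iterations.} In a given block, let $t$ be the first young iteration with $V_t\le Q$, if there is one, and condition on $\F_t$. If the block is flat, the iterations which remain to be counted lie in the interval $[t,\tau)$ of Lemma~\ref{lem:family}.

Consider the entry $x_t$. An update at iteration $k\ge t$ multiplies its error by $\lambda_k^2$ and adds a term of absolute value at most $\sigma_k|\xi_{k,0}|$. Its updates occur at distinct precisions, so the sum of these absolute values has mean at most $\sigma_t/(1-\gamma)$. By Markov's inequality and~\eqref{eq:young}, outside an event of probability $C/B$, its estimate never exceeds $f(x_t)+2B\sigma_t\le M_t+3B\sigma_t$ from iteration $t$ onwards.

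An estimate does not change until its entry becomes a centre. Outside the exceptional event, every later centre therefore belongs to the family of an entry whose estimate at the start of iteration $t$ lies in $[M_t,M_t+3B\sigma_t]$. The number $\nu$ of these entries satisfies $\nu(\nu-1)/2\le\sqrt{3B}\,V_t^2$, so $\nu\le e^{CK^2}$. By Lemma~\ref{lem:family}, the block contributes on average at most $e^{C_1K^2}+CTe^{-K}$, with a constant $C_1$ independent of $T$. Take $T=\lceil e^{C_1K^2+K}\rceil$. There are at most $N/T$ blocks, so the total is at most $Ce^{-K}N$.
\end{proof}

\subsection{Convergence theorems}

Throughout this subsection, $f:\R^n\to\R$ has bounded level sets and, for some $L$,
\begin{equation}\label{eq:F}
|f(y)-f(x)|\le L(1+|f(x)|)\|y-x\|_\infty\qquad\text{whenever }\|y-x\|_\infty\le1.
\end{equation}
In particular, $f$ is locally Lipschitz and bounded below. Among functions with bounded level sets, \eqref{eq:F} holds for those which are Lipschitz and for those with a Lipschitz gradient. The first two theorems hold regardless of the sign of $\Lambda$.

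\begin{theorem}[The noise vanishes and the objective values converge]\label{th:values}
Almost surely, $\sigma_k=O(k^{-c})$, the centres are bounded, $f(x_k)$ converges to a limit $f_\infty$, and $\liminf_k\min_if(y_{k,i})\ge f_\infty$.
\end{theorem}

\begin{proof}
Let $A=2m+7$, $N=A^j$ and $K=j^{1/4}$, with $j$ large. Let $E_j$ be the event that the $2N$ iterations of $[(A-2)N,AN)$ all satisfy $h_k\le\min(1,b/2)$ and that none is inconclusive. On $E_j$, either $N$ of them have $|\zeta_k|>K$, or $N$ of them are regular. By~\eqref{eq:rare} and~\eqref{eq:q}, $\Pr(E_j)\le Ce^{-cK}+(1-q_K)^N$. This is summable in $j$, so almost surely only finitely many $E_j$ occur.

Suppose that $\sigma_N>N^{-1/2}$ and that $[N,AN)$ contains no inconclusive iteration. By Lemma~\ref{lem:rare}, all errors up to iteration $AN$ are $O(\ln N)$. The entry $x_0$ stays in the cache and $f$ is bounded below, so $M_k$ and $f(x_k)$ are $O(\ln N)$ on this interval. At most $mN+1$ of its iterations have $\lambda_k<1$, one for each entry present at its start. An expansion with $\lambda_k=1$ produces an estimate below $M_k-a\sigma_N$, which remains unchanged during the interval. There are therefore $O(N^{1/2}\ln N)$ expansions of this second type, and at most $(m+1)N$ expansions in all when $j$ is large. As $\delta_N\le2^N$, every $k\in[(A-2)N,AN)$ satisfies
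\[
\log_2\delta_k\le N+2(m+1)N-(A-3)N=-N.
\]
Then~\eqref{eq:F} gives $h_k=O(2^{-N}N^{1/2}\ln N)$, and $E_j$ occurs. It follows that $\sigma_{A^{j+1}}\le\max(A^{-j/2},\gamma\sigma_{A^j})$ for all large $j$, whence $\sigma_k=O(k^{-c})$.

The error of a record produced at iteration $k$ is at most $\Gamma\sigma_k\ln(k+2)$, which tends to zero. Comparison with the entry $x_0$ shows that the centres stay in a level set. Since $\sigma_k\to0$, each record is selected finitely often, so $M_k-f(x_k)\to0$. Let $y$ be the centre or a candidate of iteration $t$. From the end of that iteration, the records held by $y$ have standard deviation at most $\sigma_t$, so their errors tend uniformly to zero as $t\to\infty$. Hence
\[
\limsup_k f(x_k)=\limsup_kM_k\le\liminf_t\,\min\{f(x_t),f(y_{t,1}),\dots,f(y_{t,m})\},
\]
which proves the last two claims.
\end{proof}

The mesh is used only in the next proof.

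\begin{theorem}[The frame becomes arbitrarily small]\label{th:frame}
Almost surely, $\liminf_k\delta_k=0$.
\end{theorem}

\begin{proof}
Suppose that $\inf_k\delta_k>0$. All the evaluated points then lie on one lattice $x_0+2^{-j}\Z^n$, which meets each level set in a finite set. By Theorem~\ref{th:values}, $f(x_k)=f_\infty$ and $g_k\le0$ for large $k$. If $\delta_k\ge1$, the candidates are at distance exactly $\delta_k$ from the centre. If moreover $\delta_k$ exceeds the diameter of $\{f\le f_\infty+1\}$ and $k$ is large, the iteration is a contraction. Thus $(\delta_k)$ is also bounded above, and for some $R$ there are never $R$ consecutive contractions.

For large $k$, one has $M_{k+1}\le f_\infty+\sigma_kz_k$, and the record selected at iteration $k+1$ has standard deviation at least $\sigma_k$. Hence $\zeta_{k+1}\le z_k^+$, where $z^+=\max(z,0)$. By~\eqref{eq:z},
\[
\zeta_{k+1}^+\le\zeta_k^+\quad\text{if }\lambda_k=1,\qquad\zeta_{k+1}^+\le\gamma\zeta_k^++|\xi_{k,0}|\quad\text{if }\lambda_k<1.
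\]
The second case occurs infinitely often. Summing along these iterations and applying the strong law of large numbers, with $\E|\xi|<1$, shows that $\zeta_k\le K:=1/(1-\gamma)$ infinitely often. By~(L), for every $R$, infinitely many such $k$ satisfy $\xi_{t,0}\le0$ and $\min_{i\ge1}\xi_{t,i}>K+b$ for all $t\in[k,k+R)$. For large $k$, induction gives $z_t\le K$ and $\Delta_t<-b$ on these $R$ iterations, a contradiction.
\end{proof}

The main convergence result can now be proved. The Clarke directional derivative~\cite{Clarke} is denoted by $f^\circ$.

\begin{theorem}[A positive drift gives the optimality conditions of \mads]\label{th:main}
Let $\Lambda>0$. Almost surely, there is an infinite set $\mathcal K$ of iterations along which $\delta_k\to0$, $x_k$ converges to a point $x_*$, and
\begin{equation}\label{eq:refine}
\liminf_{k\in\mathcal K}\ \min_i\frac{f(y_{k,i})-f(x_k)}{\delta_k}\ge0 .
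\end{equation}
Consequently:
\begin{itemize}
\item $f^\circ(x_*;d)\ge0$ for every accumulation point $d$ of the directions $(y_{k,i}-x_k)/\delta_k$, $k\in\mathcal K$. If the positive multiples of these $d$ are dense in $\R^n$, then $x_*$ is Clarke stationary.
\item Suppose that $f$ is continuously differentiable and that, for some $\kappa>0$, every poll satisfies $\max_iv^\top(y_{k,i}-x_k)\ge\kappa\delta_k\|v\|_2$ for all $v$. Then $\nabla f(x_*)=0$. If $f$ is also convex, the whole sequence $f(x_k)$ converges to $\min f$.
\end{itemize}
\end{theorem}

\begin{proof}
The centres are bounded. So if no such $\mathcal K$ exists, there is $\varepsilon>0$ such that $f(x_k)-\min_if(y_{k,i})\ge\varepsilon\delta_k$ for all large $k$ with $\delta_k\le\varepsilon$. These iterations are infinitely many by Theorem~\ref{th:frame}, and $\delta_k\to0$ along them by Theorem~\ref{th:values}. As $\delta_k$ at most doubles, the whole sequence tends to zero. Since $f$ is locally Lipschitz, it suffices by a countable union to show that
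\[
\Bad=\{\delta_k\to0,\ \text{and }g_k\ge\varepsilon u_k,\ h_k\le L'u_k\text{ for all }k\ge k_0\}
\]
has probability zero for fixed $\varepsilon$, $L'$ and $k_0$.

\medskip\noindent\textit{Step 1: almost surely on $\Bad$, $u_k=O(\ln k)$.}
If $k\ge k_0$ and $\varepsilon u_k>a+2\Gamma\ln(k+2)$, then iteration $k$ is an expansion by~\eqref{eq:Delta} and Lemma~\ref{lem:rare}. The same inequality then holds at $k+1$. All later iterations would be expansions, contradicting $\delta_k\to0$.

\medskip\noindent\textit{Step 2: for all $\eta,H>0$, almost surely on $\Bad$, only finitely many $k$ satisfy both $u_k\ge\eta$ and $W_k\le H$.}
Let $H_0=H$ and $H_{t+1}=H_t+t+a+2$. Choose $R$ such that $\varepsilon\eta2^t>2H_{t+1}+a$ for $t\ge R$. Let $E_k$ be the event that, for all $t\ge0$ and $1\le i\le m$,
\[
|\xi_{k+t,0}|\le t+1,\qquad|\xi_{k+t,i}|\le H_{t+1},\qquad\text{and}\quad\xi_{k+t,i}<1-H_{t+1}\ \text{ if }t<R.
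\]
Its probability is a convergent infinite product, positive and independent of $k$. Suppose that $\Bad$ and $E_k$ occur, with $k\ge k_0$, $u_k\ge\eta$ and $W_k\le H$. By induction, $W_{k+t}\le H_t$ and $u_{k+t}\ge2^t\eta$. Indeed, these bounds give $|z_{k+t}|\le H_t+t+1$ and thus $W_{k+t+1}\le H_{t+1}$. They also give
\[
\Delta_{k+t}>-(H_t+t+1)+H_{t+1}-1=a\ \text{ if }t<R,\qquad\Delta_{k+t}\ge\varepsilon\eta2^t-2H_{t+1}>a\ \text{ if }t\ge R,
\]
so that $u_{k+t}$ doubles. All these iterations are expansions, which is impossible on $\Bad$. The claim follows from~(L).

\medskip\noindent\textit{Step 3: on $\Bad$, the noise dominates at most iterations.}
For a random set $S$ of iterations, define the subadditive upper density
\[
\bar d(S)=\limsup_{N\to\infty}\frac1N\,\E\big[\1_\Bad\,\#(S\cap[0,N))\big].
\]
The claim is that $\bar d\{k:u_k\ge\eta\}=0$ for every $\eta>0$. Let $K\ge1$ and $U=(a+3K)/\varepsilon$. By~\eqref{eq:rare}, $\bar d\{k:|\zeta_k|>K\}\le Ce^{-cK}$.

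On $\Bad$, an iteration $k\ge k_0$ with $u_k>U$, $|\zeta_k|\le K$ and $\max_{i\ge0}|\xi_{k,i}|\le K$ is an expansion. So the non-expansions with $u_k>U$ have density at most $Ce^{-cK}$. The quantity $(\log_2(u_k/U))^+$ increases by one at each expansion with $u_k>U$. It decreases only at contractions with $u_k>U$, and then by at most one. It is $o(k)$ by Step~1. Hence the expansions with $u_k>U$ also have density at most $Ce^{-cK}$.

On $\Bad$, the remaining iterations $k\ge k_0$ with $u_k\ge\eta$ belong to
\[
S=\{k:\ u_k\ge\eta,\ h_k\le L'U,\ |\zeta_k|\le K\}.
\]
By~\eqref{eq:q}, each iteration of $S$ is inconclusive with conditional probability at least some $q>0$. Let $S'$ be the set of those which are. The strong law for bounded martingale differences gives $q\,\bar d(S)\le\bar d(S')$. Step~2 and Lemma~\ref{lem:sparse} give $\bar d(S')\le C/H$ for every $H$, so $\bar d(S)=0$. Letting $K\to\infty$ proves the claim.

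\medskip\noindent\textit{Step 4: conclusion.}
By Step~3, $\bar d\{k:h_k>\eta\}=0$ for all $\eta>0$. Theorem~\ref{th:fresh}, with $K$ arbitrarily large, shows that the discordant iterations have density zero. The function $\psi$ is bounded, so the law of large numbers for $\psi(D_k)$ yields
\[
\E\Big[\1_\Bad\,\Big|\frac{\ln u_N}N-\Lambda\Big|\Big]\longrightarrow0.
\]
By Step~1 and Fatou's lemma, the lower limit of the left side is at least $\Lambda\Pr(\Bad)$. Thus $\Pr(\Bad)=0$, which proves~\eqref{eq:refine}.

The first consequence follows as in~\cite{MADS}. Along a subsequence with $(y_{k,i}-x_k)/\delta_k\to d$, Lipschitz continuity allows $y_{k,i}$ to be replaced by $x_k+\delta_kd$ in~\eqref{eq:refine}. Also, $f^\circ(x_*;\cdot)$ is continuous and positively homogeneous. For the second consequence, the left side of~\eqref{eq:refine} is at most $-\kappa\|\nabla f(x_*)\|_2$, and $f(x_k)\to f(x_*)$ by Theorem~\ref{th:values}.
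\end{proof}

%===================================%
\section{Non-convergence analysis}\label{sec:non}
%===================================%

An algorithm is said to \textit{stall} if, for every locally Lipschitz $f$, every $x_0$ and every $\varepsilon\in(0,1)$, all its centres stay within distance $\varepsilon$ of $x_0$ with positive probability. If $f$ is continuously differentiable, $\nabla f(x_0)\neq0$ and $\varepsilon$ is small, no accumulation point of such a run is stationary. In this section, $L$ is a Lipschitz constant of $f$ on the unit ball centred at $x_0$.

\subsection{Negative drift}

The condition of Theorem~\ref{th:main} is sharp up to the case $\Lambda=0$.

\begin{theorem}[A negative drift lets the frame collapse]\label{th:neg}
If $\Lambda<0$, then Algorithm~\ref{algo} stalls, for every rule of choice of the candidates.
\end{theorem}

\begin{proof}
Let $\mu=\min(-\Lambda,\ln2)/3$ and $G=\max|\psi|$. Consider first a modified run, in which the candidates of the iterations $k<k_1$ are given the true value $f(x_0)+H$. Section~\ref{sec:tech} applies to it, with constants independent of $k_1$ and $H$. With $K_j=j^{1/4}$, consider the events
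\begin{align*}
E_1&:\quad\Big|\sum_{t<k}\psi(D_t)-\Lambda k\Big|\le\mu k/2\quad\text{for all }k\ge k_1,\\
E_2&:\quad Z_{K_j,2^j}\le\mu2^j/(8G)\quad\text{for all }j\text{ with }2^j\ge k_1 .
\end{align*}
The strong law of large numbers, Markov's inequality and $\sum_je^{-cK_j}<\infty$ show that $\Pr(E_1\cap E_2)\ge3/4$ when $k_1$ is large, uniformly in $H$.

Let $E_3$ be the event that the first estimates of the $mk_1$ modified candidates all exceed, by more than $b\sigma_0$, every estimate ever held by the entry $x_0$. As in the proof of Theorem~\ref{th:fresh}, the supremum of the absolute errors of this entry has mean at most $\sigma_0/(1-\gamma)$. So $\Pr(E_3)\ge3/4$ when $H$ is large, given $k_1$. On $E_3$, the first $k_1$ iterations are contractions and the modified candidates never become centres.

The claim is that on $E_1\cap E_2\cap E_3$, when $k_1$ is large,
\begin{equation}\label{eq:collapse}
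u_k\le u_0e^{-\mu k}\quad\text{for all }k.
\end{equation}
This holds for $k\le k_1$. Let $k>k_1$ and assume it for all $t<k$, so that $\delta_t\le e^{-\mu t}$. The centres and candidates of the iterations $t\in[k_1,k)$ are then within $\sum_{t\ge k_1}e^{-\mu t}\le\varepsilon$ of $x_0$, and $h_t\le Lu_0e^{-\mu t}$ for these iterations. Let $2^{j-1}<k\le2^j$, and apply Theorem~\ref{th:fresh} with $K=K_j$, $N=2^j$ and $\mathcal I=[k_1,k)$. Here $T\le e^{C\sqrt j}$, and only $O(T)$ iterations of $\mathcal I$ have $h_t>\eta$ because $\eta\ge e^{-CT}$. The number of discordant iterations of $\mathcal I$ is thus at most
\[
\frac{\mu k}{4G}+O\big(e^{2C\sqrt j}\big)\le\frac{\mu k}{2G},
\]
where the implied constant depends on neither $k_1$ nor $H$. Each of them changes $\psi$ by at most $2G$. With $E_1$, this gives
\[
\ln(u_k/u_0)\le-k_1\ln2+\Lambda(k-k_1)+\mu k+\mu k\le-\mu k.
\]
Hence~\eqref{eq:collapse} holds and all the centres are within $\varepsilon$ of $x_0$, with probability at least $1/2$.

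It remains to remove the modification. Consider the run on the true $f$ in which only the \textit{first} observation of each of the first $mk_1$ candidates has its mean replaced by $f(x_0)+H$. On $E_3$ it coincides with the modified run, because these candidates are never observed again. Its law is equivalent to that of the true run, because only the conditional means of finitely many normal observations differ. The event found above therefore has positive probability for the true run.
\end{proof}

\subsection{A centre chosen from the last poll}\label{sec:local}

The next two proofs use a standard property of random walks: if $Y_1,Y_2,\dots$ are bounded, independent and identically distributed with $\E Y_1<-\mu<0$, then $Y_1+\dots+Y_j\le-\mu j$ for all $j$ with positive probability.

The \textit{local variant} of Algorithm~\ref{algo} takes for $x_{k+1}$ the entry with the lowest estimate among $x_k,y_{k,1},\dots,y_{k,m}$. It has no backlog, and no choice of thresholds protects it for all $\gamma$.

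\begin{theorem}[The whole cache is needed]\label{th:local}
For all $m$, $\beta_\ell$ and $\beta_u$, there is $\gamma_0<1$ such that the local variant stalls whenever $\gamma_0<\gamma<1$.
\end{theorem}

\begin{proof}
Let $\gamma\ge1/2$, so that $\log_2u_k$ increases by at most one per iteration. In this variant, $\lambda_{k+1}\in\{\gamma,1\}$ and $\zeta_{k+1}\le\min(z_k,\xi_{k,1})+2h_k$. For $K>0$, \eqref{eq:z} then gives
\[
\max(z_{k+1},-K)\le\max\big(\min(z_k,\xi_{k,1}),-K\big)+2h_k+(1-\gamma)K+\sqrt{1-\gamma^2}\,|\xi_{k+1,0}|.
\]
In a block of $T$ iterations, call $k$ \textit{marked} if three conditions hold: $\min_{i\ge1}\xi_{k,i}>b+2-K$; an earlier iteration $t$ of the block has $\xi_{t,1}\le-K$; and the sum of $(1-\gamma)K+\sqrt{1-\gamma^2}\,|\xi_{t,0}|$ over the block is at most $1/2$. If $h_t\le1/(4T)$ throughout the block, a marked iteration has $z_k\le1-K$ and is a contraction. The increase of $\log_2u$ over the block is then at most $Y=T-2\,\#\{\text{marked iterations}\}$, which depends only on the noise of the block.

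Choose $K$ so that the first condition has probability at least $0.9$. Then choose $T$ large, and finally $\gamma_0$ close to $1$, so that at least $2T/3$ iterations are marked on average. Thus $\E Y<-\mu$ for some $\mu>0$.

With positive probability, the first $k_1$ iterations are contractions and the subsequent blocks satisfy $Y_1+\dots+Y_j\le-\mu j$ for all $j$. On this event, $u_k\le u_02^{T-k_1-\mu j}$ during block $j+1$. This follows by induction: when $k_1$ is large, these bounds keep the centres and the later candidates within $\varepsilon$ of $x_0$, since $\delta_k\le u_k/u_0$, and they ensure $h_k\le Lu_k\le1/(4T)$.
\end{proof}

\subsection{Dynamic precision without a search step}

In the \textit{dynamic variant}, the centre again minimises over the whole cache, but $\sigma_k=\rho(r_k)$, where $\rho$ is positive, decreasing and bounded by $\sigma_{max}$. The precision index follows $r_0=0$ and $r_{k+1}=r_k+\chi(p_k)$. The function $\chi$ is bounded, positive on $[\beta_\ell,\beta_u]$, and at most $-1$ on $[0,\beta_0]$ for some $\beta_0\in(0,\beta_\ell)$. A centre whose standard deviation is at most $\sigma_k$ is not updated. The p-value is $\Phi$ applied to the difference of the two estimates divided by the square root of the sum of their variances. This is an instance of \dpmads with its optional search step disabled.

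\begin{theorem}[Dynamic and monotonic precision are not equivalent]\label{th:dyn}
The dynamic variant stalls, whatever the thresholds.
\end{theorem}

\begin{proof}
Let $Y_k=-1$ if $\max_{i\ge0}|\xi_{k,i}|\le K$, and $Y_k=\max(1,\sup\chi)$ otherwise. Choose $K$ so that $\E Y_k<-1/2$. With positive probability, the first estimate of $x_0$ is below $f(x_0)-H$, all the other $\xi_{k,i}$ with $k<k_1$ lie in $[-K,K]$, and $\sum_{t=k_1}^{k-1}Y_t\le-(k-k_1)/2$ for all $k>k_1$.

On this event, suppose that up to iteration $k$ one has $r_t\le0$ and all points lie in the unit ball centred at $x_0$. Then all standard deviations lie in $[\rho(0),\sigma_{max}]$ and the first estimate of $x_0$ is unchanged. For $k\ge1$, the error of the centre is thus at most $L-H<0$ before its update, and at most
\[
(\rho(0)/\sigma_{max})^2(L-H)+\sigma_{max}|\xi_{k,0}|
\]
after it. For $k=0$ it is at most $-H$. When $H$ is large, it follows that $p_k\le\beta_0$ if $k<k_1$ or $Y_k=-1$. So the increments of both $r_k$ and $\log_2\delta_k$ are at most $-1$ for $k<k_1$, and at most $Y_k$ afterwards. If $H>L+K\sigma_{max}$, the candidates of the first $k_1$ iterations have higher estimates than $x_0$ and do not become centres.

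By induction, when $k_1$ is large, $r_k\le0$ for all $k$, $\delta_k\le2^{-k_1-(k-k_1)/2}$ for all $k\ge k_1$, and the centres stay within $\sum_{k\ge k_1}\delta_k\le\varepsilon$ of $x_0$.
\end{proof}

\subsection{Counterexamples with merged observations}\label{sec:literal}

The third convention of Section~\ref{sec:conventions} is not needed for these failures. Let $n\ge2$, and poll the $2n$ points $x_k\pm j_i\min(\delta_k,\delta_k^2)e_i$, where the $e_i$ are the coordinate vectors. Take for $j_i$ the largest admissible integer for which both points are new, or $j_i=1$ if there is none.

On the events built in the three proofs, the first $k_1$ polls consist of the new points $x_0\pm2^{-k}e_i$. Afterwards $1/\delta_k$ grows exponentially, and exceeds the size $mk+1$ of the cache provided that $k_1$ is large. Each cached point excludes at most one value of $j_i$, so no candidate is ever repeated. These runs are thus also runs of the algorithms with merged observations. In particular, Theorems~\ref{th:neg} and~\ref{th:dyn} give counterexamples to~\cite[Theorem~3.9]{AABL} for $f(x)=\|x\|_2^2$ and any $x_0\ne0$.

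%===================================%
\section{Discussion}\label{sec:disc}
%===================================%

Fixed-level p-values can steer the precision of a direct search, without any prescribed relation between precision and frame size and without discarding old observations. What is required is that $\delta_k/\sigma_k$ tends to grow when the polls see only noise. Lemma~\ref{lem:sign} turns this into two rules which need no knowledge of $f$: choose $\beta_\ell\le1-\beta_u$, or reduce the standard deviation quickly enough that $m$ inconclusive iterations halve it.

The choice of the centre matters as well. Minimising over all past estimates selects more strongly than minimising over the last poll, and might be expected to worsen the bias. Theorems~\ref{th:main} and~\ref{th:local} show the opposite effect on the decisions: with the default thresholds and a slow increase of the precision, the first rule converges and the second one stalls. The lowest cached value itself is not made reliable by this effect. Where the noise dominates, it usually comes from an estimate far less precise than $\sigma_k$, so it should be re-evaluated before being reported.

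Several questions are left open. The case $\Lambda=0$ is not decided. Theorem~\ref{th:main} is not proved when the observations of repeated candidates are merged. Theorem~\ref{th:dyn} does not cover the default \dpmads, whose search step re-estimates the incumbent; it shows that a convergence proof for that algorithm must use the search step. Finally, the results are asymptotic and give no bound on the number of Monte-Carlo draws.

\end{document}
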